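# Solving Fixed Point Problems in General Norms by Averaging and Occasional Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magnanti and Perakis choose the step sizes of a recursive averaging scheme by optimizing a potential, and they ask whether it would be better to optimize the weights of all earlier iterates. We determine, up to absolute constants, what this freedom is worth for maps that are nonexpansive in an arbitrary norm. Suppose that $s$ out of $k$ steps may choose new nonnegative weights, and that the others have step sizes $a_i\in[0,1]$ with $\sum a_i(1-a_i)\le V\le k/4$. From a starting point within unit distance of a solution, the best worst-case residual has order
$$\frac{1}{(s+1)^2\sqrt{1+V}}+\frac1k .$$
We show that (i) for each $k$, one map on a high-dimensional cube, nonexpansive in the maximum norm, imposes this lower bound on every choice of step sizes and weights, (ii) a scheme with predetermined weights attains the bound in every norm, and (iii) order $k^{1/4}$ reweightings are therefore necessary and sufficient to guarantee the optimal rate $1/k$ in all norms.

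**Key Words:** Fixed Point Problems, Averaging Schemes, Nonexpansive Maps, Lower Bounds, Markovian Couplings.

## 1 Introduction

Many algorithms for equilibrium problems, dynamic programs and variational inequalities seek a solution of
$$FP(T,K):\quad \text{Find } x^*\in K \text{ satisfying } T(x^*)=x^*. \tag{1}$$
Here $K\subseteq R^n$ is closed and convex, and $T:K\to K$ is nonexpansive in some norm, that is, $\|T(x)-T(y)\|\le\|x-y\|$. We measure the quality of a point by its *residual* $\|x-T(x)\|$.

Since the powers of $T$ can cycle, it is customary to use recursive averaging,
$$x_{i+1}=x_i+a_i(T(x_i)-x_i). \tag{2}$$
Magnanti and Perakis [10] select $a_i$ by minimizing a potential. They formulate a class of such potentials for generalized norms, a setting that includes every norm. Among their open questions, they suggest optimizing all the weights in an average of $x_0,T(x_0),\dots,T(x_i)$. Iteration (2) controls only the newest weight.

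The two extreme cases are well understood. For iteration (2) with $a_i\in[0,1]$, Cominetti, Soto and Vaisman [5], following Baillon and Bruck [1], proved that in any norm
$$\|x_k-T(x_k)\|\le \frac{\operatorname{diam}K}{\sqrt{\pi\sum_{i<k}a_i(1-a_i)}}. \tag{3}$$
Bravo and Cominetti [2] showed that the constant is sharp. At the other extreme, Halpern's iteration [7] changes the old weights at every step and has residual $O(1/k)$ (Sabach and Shtern [13]). Contreras and Cominetti [6] proved that $1/\sqrt k$ and $1/k$ are the best orders in these two cases. Optimal Halpern coefficients are known for Hilbert spaces ([9], [12]) and for general norms ([3], [6]).

These results do not describe what happens when the old weights change only occasionally. Our goals are to (i) bound what any potential can gain from a given number of reweightings, and (ii) attain that bound. We find that the gain is *quadratic* in the number of reweightings until the residual reaches order $1/k$. To our knowledge, both the lower and the upper bound are new between the two extremes.

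### 1.1 Preliminaries: Line Steps and Full Steps

**Definition 1:** *A **scheme** of length $k$ is a list of instructions for computing $x_1,\dots,x_k$ from $x_0$. Instruction $i$, for $0\le i<k$, is either*

*(i) a **line step** (2) with a given $a_i\in[0,1]$, or*

*(ii) a **full step**, which sets $x_{i+1}$ equal to a given convex combination of $x_0,T(x_0),\dots,T(x_i)$.*

*The **Dunn sum** of the scheme is $\sum a_i(1-a_i)$, taken over its line steps.*

The name refers to the Dunn sequences of [10], for which this sum diverges. The Dunn sum is at most $k/4$. Line steps of size zero lengthen a scheme without changing its output.

Every iterate has a representation
$$x_i=\mu^i_{-1}x_0+\sum_{j=0}^{i-1}\mu^i_jT(x_j),$$
where the probability vector $\mu^i$ depends only on the scheme. If $\delta_j$ denotes the unit mass at $j$, then $\mu^0=\delta_{-1}$, and a line step gives
$$\mu^{i+1}=(1-a_i)\mu^i+a_i\delta_i. \tag{4}$$
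In particular, a full step can move to any convex combination of earlier iterates.

**Definition 2:** *For a given problem and starting point, take the infimum of $\|x_k-T(x_k)\|$ over all schemes of length $k$ with at most $s$ full steps and Dunn sum at most $V$. Let $E(k,s,V)$ be the supremum of this quantity over all dimensions, norms, problems (1), and starting points within distance one of a solution.*

In this definition the scheme is chosen after the map. A lower bound on $E$ therefore applies to every rule for selecting step sizes and weights, including the exact optimization of a potential that uses $x^*$.

**Example:**

If $T$ is affine, then $x=\frac1k\sum_{i<k}T^i(x_0)$ satisfies $x-T(x)=(x_0-T^k(x_0))/k$. One full step thus gives a residual of at most $2\|x_0-x^*\|/k$. Any lower bound of larger order for $s\ge1$ must use a nonlinear map.

Section 2 proves the lower bound, and Section 3 constructs a scheme that matches it. Section 4 combines the two results, and Section 5 lists some open questions.

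## 2 A Lower Bound: Arbitrary Potentials

### 2.1 One Map for Many Schemes

Given a scheme, define distances between its indices recursively. Set $d(-1,-1)=0$, and for $i,j\ge0$ set $d(-1,i)=d(i,-1)=1$ and
$$d(i,j)=\min\{\mathbb E\,d(I,J):\ I\sim\mu^i,\ J\sim\mu^j\}. \tag{5}$$
The minimum is over all joint distributions with the stated marginals.

These nested transportation problems, and the use of their duals to construct a worst-case map, come from [2] and [6]. We need a version that treats several schemes at once.

**Proposition 1:** *For any finite family of schemes, there are a cube $K=[0,1]^n$, a point $x_0\in K$ and a map $T:K\to K$, nonexpansive in the maximum norm, for which the iterates of each scheme in the family satisfy $\|x_i-x_j\|_\infty=d(i,j)$.*

**Proof:** Let $\Omega$ consist of the state $-1$ and the disjoint union of the nonnegative index sets of the schemes. Order $\Omega$ so that each $\mu^\omega$ is supported on states preceding $\omega$, and define $d$ on all of $\Omega$ as above.

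By induction, $d$ is a pseudometric bounded by one. Indeed, if this holds on the states preceding $\omega$, then the minimum transportation cost is a pseudometric, bounded by one, on the distributions over those states. Hence so is $d$ on the states other than $-1$, up to and including $\omega$. Adjoining $-1$ at distance one preserves the triangle inequality.

Let $f_1,\dots,f_n$ be the vertices of the polytope
$$\{f\in[0,1]^\Omega:\ |f(\omega)-f(\omega')|\le d(\omega,\omega')\ \text{ for all }\omega,\omega'\}.$$
For a distribution $\mu$ on $\Omega$, let $\Phi(\mu)=(f_l^t\mu)_{l\le n}\in[0,1]^n$. Linear programming duality for (5) gives
$$d(\omega',\omega)=\max_r\,[\Phi_r(\mu^{\omega'})-\Phi_r(\mu^\omega)]=\|\Phi(\mu^{\omega'})-\Phi(\mu^\omega)\|_\infty. \tag{6}$$

As in McShane's extension formula [11], let $T_l(x)$ be the projection onto $[0,1]$ of
$$\min_{\omega\ne-1}\Big\{f_l(\omega)+\max_r\,[x_r-\Phi_r(\mu^\omega)]\Big\}.$$
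The map $T$ is nonexpansive in the maximum norm. By (6), its $l$th component at $\Phi(\mu^{\omega'})$ is $\min_\omega\{f_l(\omega)+d(\omega',\omega)\}=f_l(\omega')$. That is, $T(\Phi(\mu^{\omega'}))=\Phi(\delta_{\omega'})$.

Set $x_0=\Phi(\delta_{-1})$. Since $\Phi$ is affine, each scheme generates the points $x_i=\Phi(\mu^i)$, and (6) gives the result. Q.E.D.

### 2.2 Coupling Two Walks

Fix a scheme of length $k$ with $s$ full steps and Dunn sum $V$. *Extend* it by $k+1$ line steps of size one, so that $x_{k+j}=T^j(x_k)$. This changes neither $s$ nor $V$.

Consider the random walk that moves from $i\ge0$ to a state drawn from $\mu^i$ and is absorbed at $-1$. We will see that $d(k,k+j)$ is small only if two such walks can be coupled so that they are usually absorbed at the same time. We first describe a single walk.

Call an index $r$ a *root* if $r=0$ or if a full step produces $x_r$. Let $\rho(i)$ be the largest root not exceeding $i$. Call a transition from $i$ a *jump* if it leads to a state below $\rho(i)$. A walk makes at most $s+1$ jumps, and its absorption is one of them.

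The *itinerary* $u_0,u_1,\dots$ consists of the initial state followed by the destinations of the jumps. By (4), we can generate the walk as follows.

1. Generate the itinerary as a Markov chain, with $u_{q+1}\sim\mu^{\rho(u_q)}$.
2. Independently, for each line step $l$, draw a Bernoulli variable $\xi_l$ with mean $a_l$.
3. From $u_q$, visit in decreasing order the states $l\in[\rho(u_q),u_q)$ with $\xi_l=1$, and then jump to $u_{q+1}$.

The time $\tau_q$ of the $q$th jump and its *nominal time* $t_q$ are
$$\tau_q=\sum_{r<q}\Big(1+\sum_{l=\rho(u_r)}^{u_r-1}\xi_l\Big),\qquad t_q=\sum_{r<q}\Big(1+\sum_{l=\rho(u_r)}^{u_r-1}a_l\Big).$$
Observe that $t_q$ depends only on $u_0,\dots,u_{q-1}$, so it is known before the jump occurs.

Set $H=5\sqrt{1+V}$, and call a walk *punctual* if $|\tau_q-t_q|\le H$ for all its jumps. No variable $\xi_l$ appears twice in the sum defining $\tau_q$. Kolmogorov's maximal inequality, applied conditionally on the itinerary, therefore gives
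$$\Pr(\text{the walk is not punctual})\le V/H^2\le 1/25. \tag{7}$$

Take two *independent* itineraries starting at $k$ and at $k+j$. Let $\gamma_j$ be the probability that some nominal time of the first lies within $2H$ of some nominal time of the second.

**Lemma 1:** $\sum_{j=1}^{k+1}\gamma_j\le21(s+1)^2\sqrt{1+V}$.

**Proof:** The nominal times of a walk from $k+j$ are distributed as those of a walk from $k$, shifted by $j$. So we can use one pair of independent itineraries for all $j$. There are at most $(s+1)^2$ pairs of nominal times, and each pair is close for at most $4H+1\le21\sqrt{1+V}$ values of $j$. Q.E.D.

The next lemma shows that an optimal coupling can do little better than independence.

**Lemma 2:** *For $1\le j\le k+1$, we have $d(k,k+j)\ge\frac34-\gamma_j$. Moreover, $d(k,2k+1)=1$.*

**Proof:** Start two walks at $k$ and $k+j$. While neither is absorbed, move them together using an optimal joint distribution in (5). Afterwards, let the surviving walk continue alone. Conditionally on the joint history $\mathcal F_t$, each walk has its usual transition law.

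By (5), the distance between the walks is a martingale up to the first absorption. Hence $d(k,k+j)$ is the probability that they are absorbed at different times. (This representation is familiar for behavioral distances between Markov chains; see [4].) The first walk is absorbed by time $k+1$, and the second not before time $j+1$. This proves the last assertion.

Let $\theta$ be the first time at which both walks jump, with $\theta=\infty$ if there is no such time. Since absorption is a jump,
$$1-d(k,k+j)\le\Pr(\theta<\infty). \tag{8}$$

For initial segments $\sigma,\sigma'$ of the two itineraries, let $g(\sigma,\sigma')$ be the probability that independent continuations have nominal times, one from each, within $2H$ of each other. Let $\sigma_t,\sigma'_t$ be the segments revealed after $t$ transitions of the coupled walks, and put $G_t=g(\sigma_t,\sigma'_t)$. Then $G_0=\gamma_j$, and $G_t$ is constant after a bounded time.

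Given $\mathcal F_t$, and given that the first walk jumps next, its destination has the transition law of the itinerary. The same is true of the second walk. Therefore,
$$\mathbb E[g(\sigma_{t+1},\sigma'_t)\mid\mathcal F_t]=\mathbb E[g(\sigma_t,\sigma'_{t+1})\mid\mathcal F_t]=G_t.$$
It follows that $G_{t+1}-G_t$ has the same conditional expectation as
$$Z_t=g(\sigma_{t+1},\sigma'_{t+1})-g(\sigma_{t+1},\sigma'_t)-g(\sigma_t,\sigma'_{t+1})+g(\sigma_t,\sigma'_t).$$
We have $Z_t\le2$, and $Z_t=0$ unless both walks jump at time $t+1$. Since $\{t<\theta\}\in\mathcal F_t$, summing over $t<\theta$ gives
$$\mathbb E\,G_\theta=\gamma_j+\mathbb E[Z_{\theta-1};\ \theta<\infty]. \tag{9}$$

Let $B$ be the event that at least one walk is not punctual. By (7), $\Pr(B)\le2/25$.

Suppose that $\theta<\infty$ and $B$ does not occur. The two jumps at time $\theta$ then have nominal times within $2H$ of each other. These nominal times are already determined by $\sigma_{\theta-1}$ and $\sigma'_{\theta-1}$. All four values of $g$ in $Z_{\theta-1}$ therefore equal one, so $G_\theta=1$ and $Z_{\theta-1}=0$.

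Combining this observation with (9), we obtain
$$\Pr(\theta<\infty)\le\Pr(B)+\mathbb E\,G_\theta\le\gamma_j+3\Pr(B)\le\gamma_j+\tfrac14 .$$
Relation (8) completes the proof. Q.E.D.

**Theorem 1:** *For every $k\ge1$, there are a cube $K=[0,1]^n$, a point $x_0\in K$ and a map $T:K\to K$, nonexpansive in the maximum norm, with the following property. Every scheme of length $k$, with $s$ full steps and Dunn sum $V$, satisfies*
$$\|x_k-T(x_k)\|_\infty\ge\max\Big\{\frac1{340(s+1)^2\sqrt{1+V}},\ \frac1{2(k+1)}\Big\}. \tag{10}$$

**Proof:** Let $M=4k^2(k+1)$. Apply Proposition 1 to the extensions of all schemes of length $k$ whose step sizes and full step weights are multiples of $1/M$.

First consider one of these schemes, and let $r$ be the residual of $x_k$. Nonexpansiveness gives
$$d(k,k+j)=\|x_k-T^j(x_k)\|_\infty\le jr .$$
Taking $j=k+1$ and using Lemma 2, we find that $r\ge1/(k+1)$.

Let $N=\lceil84(s+1)^2\sqrt{1+V}\rceil$. If $N\le k+1$, Lemma 1 supplies an index $j\le N$ with $\gamma_j\le1/4$, and Lemma 2 gives $r\ge1/(2N)$. If $N>k+1$, the same inequality follows from $r\ge1/(k+1)$. Since $N\le85(s+1)^2\sqrt{1+V}$, the residual $r$ is at least twice the right side of (10).

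Now consider an arbitrary scheme. Round each step size to a multiple of $1/M$, toward the nearer endpoint of $[0,1]$. In each full step, round the weights of the images down and give the surplus to $x_0$. This preserves $s$ and does not increase $V$.

Since $T$ is nonexpansive and $K$ has diameter one, each step increases the largest discrepancy between the original and rounded iterates by at most $k/M$. The final residuals thus differ by at most $2k^2/M=1/(2(k+1))$. This is at most half the residual of the rounded scheme, and (10) follows. Q.E.D.

**Remarks:**

1. By Brouwer's theorem, $T$ has a fixed point, and it lies within distance one of $x_0$. So (10) is a lower bound on $E(k,s,V)$. It also holds for all earlier iterates, since we can pad a shorter scheme with zero steps.

2. With $f=I-T$, the example is a variational inequality over a box. Its projection map $Pr_K(I-f)$ equals $T$.

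## 3 A Matching Scheme: Predetermined Weights

The square in Theorem 1 counts the differences between two sets of jump times. Equally spaced times produce only order $s$ differences, so the proof suggests using irregular spacings. We obtain them by applying Halpern's iteration to an *average of powers* of the map.

Throughout this section the norm is arbitrary, and all points lie in $K$. For $0\le b\le1/2$, let
$$U=bI+(1-b)T.$$
One application of $U$ is a line step of size $1-b$.

### 3.1 Preliminary Observations

The first two lemmas adapt the estimates of [1] and [13] to a reference point $v$ that is only an approximate solution.

**Lemma 3:** *Suppose $b>0$, $\|v-U(v)\|\le w$ and $\|z-v\|\le D$. Then, for $m\ge1$,*
$$\|U^m(z)-U^{m+1}(z)\|\le w+\frac{4D}{\sqrt{bm}}.$$

**Proof:** Let $z_i=U^i(z)$ and $e_i(t)=\|z_{i+t}-z_i\|$. Then $e_i(t)$ is nonincreasing in $i$, $e_i(0)=0$, and $e_0(t)\le2D+wt$. Put $q=b/(1+b)$. The identity
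$$(1+b)(z_{j+1}-z_{i+1})=(1-b)(T(z_j)-T(z_i))+b(z_{j+1}-z_i)+b(z_j-z_{i+1}),$$
with $j=i+t$ and $t\ge1$, implies that
$$e_{i+1}(t)\le(1-2q)e_i(t)+q\,e_i(t+1)+q\,e_i(t-1).$$

Let $X_i$ be the walk that starts at $1$, moves up or down by one with probability $q$ each, and is absorbed at $0$. Since $\mathbb E X_m=1$,
$$e_m(1)\le\mathbb E\,e_0(X_m)\le w+2D\Pr(X_m>0).$$
The walk reaches an integer $L\ge1$ before $0$ with probability $1/L$. Its mean time to reach $\{0,L\}$ is $(L-1)/(2q)\le(L-1)/b$. Hence $\Pr(X_m>0)\le1/L+(L-1)/(bm)$. Take $L=\lceil\sqrt{bm}\rceil$. Q.E.D.

**Lemma 4:** *Let $Q:K\to K$ be nonexpansive, and suppose $\|v-Q(v)\|\le W$ and $\|z-v\|\le D$. Define*
$$y_0=z,\qquad y_i=\frac2{i+2}\,z+\frac i{i+2}\,Q(y_{i-1}). \tag{11}$$
*Then, for $i\ge1$,*
$$\|y_i-v\|\le D+\frac{iW}3,\qquad\|y_i-Q(y_i)\|\le W+\frac{8D}{i+2}.$$

**Proof:** If the first bound holds for $i-1$, then $\|Q(y_{i-1})-v\|\le D+(i+2)W/3$, and (11) gives the bound for $i$. We also obtain
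$$\|Q(y_{i-1})-z\|\le2D+(i+2)W/3. \tag{12}$$

Next, $y_1-y_0=(Q(z)-z)/3$, and for $i\ge1$,
$$y_{i+1}-y_i=\frac{i+1}{i+3}\,(Q(y_i)-Q(y_{i-1}))+\frac{2}{(i+2)(i+3)}\,(Q(y_{i-1})-z).$$
Induction using (12) yields $\|y_i-y_{i-1}\|\le W/3+4D/(i+2)$. Finally,
$$\|y_i-Q(y_i)\|\le\frac2{i+2}\|z-Q(y_{i-1})\|+\|y_i-y_{i-1}\|\le W+\frac{8D}{i+2}.$$
Q.E.D.

Kirk [8] showed that an average of powers of a nonexpansive map has the same fixed points as the map, provided that the first power has positive weight. The next two lemmas are quantitative statements of this kind.

**Lemma 5:** *Let $P:K\to K$ be nonexpansive and let $Q=\frac1\ell\sum_{u=1}^\ell P^u$. Then $\|P^u(y)-y\|\le\ell\,\|y-Q(y)\|$ for $0\le u\le\ell$.*

**Proof:** Let $e=\max_{u\le\ell}\|P^u(y)-y\|$. For $1\le u,u'\le\ell$, we have $\|P^u(y)-P^{u'}(y)\|\le e$, and this distance vanishes when $u=u'$. So $\|P^u(y)-Q(y)\|\le(1-1/\ell)e$. Therefore $e\le(1-1/\ell)e+\|y-Q(y)\|$. Q.E.D.

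**Lemma 6:** *Let $P:K\to K$ be nonexpansive, and let $(\alpha_1,\dots,\alpha_L)$ be a probability vector with mean $\bar\alpha=\sum_u u\alpha_u$. Suppose that $\Delta>0$ and*
$$\Big\|y-\sum_u\alpha_uP^u(y)\Big\|\le\bar\alpha w,\qquad\|P^t(y)-y\|\le\Delta\quad(0\le t<L).$$
*Then, for every $\eta>0$, some $v\in K$ satisfies*
$$\|v-P(v)\|\le w+\eta,\qquad\|v-y\|\le2\Delta(w+\eta)/\eta.$$

**Proof:** Let $\nu_t=\sum_{u>t}\alpha_u/\bar\alpha$ for $t\ge0$. These numbers sum to one, $\nu_0=1/\bar\alpha$, and $\nu_t=\nu_{t+1}+\nu_0\alpha_{t+1}$. Consider the convex potential
$$h(x)=\sum_{t=0}^{L-1}\nu_t\|x-P^t(y)\|.$$
It satisfies $h(y)\le\Delta$. By hypothesis,
$$\|P(x)-y\|\le\bar\alpha w+\sum_u\alpha_u\|x-P^{u-1}(y)\|.$$
Use this bound for the term $t=0$ of $h(P(x))$, and use nonexpansiveness for the other terms. The result is
$$h(P(x))\le h(x)+w\quad\text{for all }x\in K.$$

Let $\lambda=2\Delta/\eta$. Banach's theorem provides a point $v\in K$ with $(1+\lambda)v=y+\lambda P(v)$. By convexity, $(1+\lambda)h(v)\le h(y)+\lambda(h(v)+w)$, so $h(v)\le\Delta+\lambda w$. Hence
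$$\lambda\|v-P(v)\|=\|v-y\|\le h(v)+h(y)\le2\Delta+\lambda w=\lambda(w+\eta).$$
Q.E.D.

The point $v$ of Lemma 6 is used only in the analysis.

### 3.2 The Scheme

Let $\ell_0=2^J$ and $p_0$ be powers of two, possibly equal to one. Assume that $b>0$ if $p_0>1$. For $j\ge0$, set
$$c_j=3(j+1)(j+2),\quad \ell_j=2^{-j}\ell_0,\quad p_j=\max\{1,2^{-j}p_0\},\quad N_j=768c_j^2\ell_j .$$
Let $m_j=\lceil(1100c_j^2p_j)^2/b\rceil$ if $p_j>1$, and let $m_j=0$ otherwise.

**Scheme A:** Start from $z_0=x_0$. For $j=0,\dots,J$:

1. Perform $N_j$ iterations of (11) with $z=z_j$ and $Q=\frac1{\ell_j}\sum_{u=1}^{\ell_j}U^{up_j}$. Call the result $y$.
2. Set $z_{j+1}=U^{m_j}(y)$.

Each iteration of (11) consists of $p_j\ell_j$ line steps followed by one full step.

**Theorem 2:** *If $T$ has a fixed point $x^*$ with $\|x_0-x^*\|\le R$, then Scheme A produces a point with*
$$\|z_{J+1}-T(z_{J+1})\|\le\frac R{p_0\ell_0^2}.$$
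*For an absolute constant $C_0\ge1$, the scheme has at most $C_0\ell_0$ full steps and length at most $C_0(p_0\ell_0^2+p_0^2/b)$. The term $p_0^2/b$ is omitted when $p_0=1$.*

**Proof:** The counts follow from the convergence of $\sum c_j^22^{-j}$ and $\sum c_j^44^{-j}$.

To bound the residual, assume $R>0$ and define
$$\epsilon=\frac R{288p_0\ell_0^2},\qquad\eta_j=\frac\epsilon{c_j},\qquad w_j=3\sum_{i<j}\eta_i,\qquad\Delta_j=\epsilon p_j\ell_j^2 .$$
Then $w_j<\epsilon$ and $\Delta_j\le8\Delta_{j+1}$ for all $j$. We show by induction that there are points $v_j\in K$ with
$$\|v_j-U(v_j)\|\le w_j,\qquad\|z_j-v_j\|\le48c_j\Delta_j. \tag{13}$$
For $j=0$, take $v_0=x^*$. Now assume (13), omit the subscript $j$ on the numerical parameters, and let $P=U^p$.

- *The effect of step 1.* We have $\|v_j-Q(v_j)\|\le wp(\ell+1)/2$. Since $8\cdot48c\Delta/N=\eta p\ell/2$, Lemma 4 gives
$$\|y-Q(y)\|\le\frac{\ell+1}2\,p(w+\eta)\le\epsilon p\ell,\qquad\|y-v_j\|\le48c\Delta+256c^2\Delta. \tag{14}$$
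By Lemma 5, $\|P^u(y)-y\|\le\Delta$ for $u\le\ell$. Apply Lemma 6 with uniform weights, and with $p(w+\eta)$ and $p\eta$ in place of $w$ and $\eta$. We obtain a point $v'$ with
$$\|v'-U^p(v')\|\le p(w+2\eta),\qquad\|v'-y\|\le2c\Delta. \tag{15}$$
If $p=1$, then $z_{j+1}=y$, and $v_{j+1}=v'$ satisfies (13) for $j+1$.

- *The effect of step 2 when $p>1$.* Since $c\ge6$, both $y$ and $v'$ lie within $275c^2\Delta$ of $v_j$. Lemma 3 and the choice of $m$ imply that
$$\|U^m(x)-U^{m+1}(x)\|\le\epsilon+\Delta/p\le2\Delta/p\qquad\text{for }x\in\{y,v'\}. \tag{16}$$
Let $v''=U^m(v')$. By (16), $\|U^t(v'')-v''\|\le2\Delta$ for $t<p$. By (15) and nonexpansiveness, $\|v''-U^p(v'')\|\le p(w+2\eta)$.

  Apply Lemma 6 to the map $U$ at the point $v''$, with all the weight on the power $p$. It gives a point $v_{j+1}$ with $\|v_{j+1}-U(v_{j+1})\|\le w+3\eta=w_{j+1}$ and $\|v_{j+1}-v''\|\le4c\Delta$. Consequently,
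$$\|z_{j+1}-v_{j+1}\|\le\|y-v'\|+4c\Delta\le6c\Delta\le48c_{j+1}\Delta_{j+1}.$$

This completes the induction.

In the last stage, $\ell_J=1$. If $p_J=1$, then $Q=U$, and (14) gives $\|z_{J+1}-U(z_{J+1})\|\le\epsilon$. If $p_J>1$, then (16) bounds this quantity by $2\epsilon$. Since $I-U=(1-b)(I-T)$ and $b\le1/2$, the residual is at most $4\epsilon\le R/(p_0\ell_0^2)$. Q.E.D.

## 4 On the Optimal Rate of Convergence

**Theorem 3:** *There is an absolute constant $C$ such that, for all integers $k\ge1$ and $s\ge0$ and all $0\le V\le k/4$,*
$$\frac1{680}\Big(\frac1{(s+1)^2\sqrt{1+V}}+\frac1k\Big)\le E(k,s,V)\le C\Big(\frac1{(s+1)^2\sqrt{1+V}}+\frac1k\Big).$$
*The lower bound holds already for the maximum norm. The upper bound is attained, in every norm, by a scheme that depends only on $k$, $s$ and $V$.*

**Proof:** The lower bound follows from Theorem 1.

For the upper bound, let $b=V/k$. Any $k$ line steps of size $1-b$ have Dunn sum at most $V$. Let $p_0$ be the largest power of two not exceeding $\max\{1,\sqrt{V/(2C_0)}\}$. Then
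$$\frac{\sqrt{1+V}}{4\sqrt{C_0}}\le p_0\le\sqrt k. \tag{17}$$
If $p_0>1$, then also $b>0$ and $C_0p_0^2/b\le k/2$. Put
$$\Lambda=\min\Big\{\frac s{C_0},\ \sqrt{\frac k{2C_0p_0}}\Big\}.$$

Suppose first that $\Lambda\ge1$, so that $s\ge1$. Let $\ell_0$ be the largest power of two not exceeding $\Lambda$. By Theorem 2, Scheme A has at most $s$ full steps and length at most $k$. Its residual is at most
$$\frac4{p_0\Lambda^2}=4\max\Big\{\frac{C_0^2}{p_0s^2},\ \frac{2C_0}k\Big\}.$$
Together with (17), this gives the required bound.

If $\Lambda<1$, then $s<C_0$ or $k<4C_0^2$. In this case take $k$ line steps of size $1-b$. The residual is at most $2$. When $V>0$, Lemma 3 with $v=x^*$ also bounds it by $6/\sqrt V$. Since $s$ or $k$ is bounded by an absolute constant, these estimates suffice. Q.E.D.

The choice $V=k/4$ permits all step sizes in $[0,1]$. The choice $V=0$ permits only the classical iteration $x_{i+1}=T(x_i)$, or no move, between full steps.

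**Corollary 1:** *To guarantee a residual $O(1/k)$ uniformly over all norms and dimensions, order $k^{1/4}$ full steps are necessary and sufficient. If all other steps are classical iterations, order $k^{1/2}$ full steps are necessary and sufficient.*

Table I summarizes these cases.

**TABLE I**

| Steps between full steps | Order of the best worst-case residual | Full steps needed for $O(1/k)$ |
|---|---|---|
| Classical iterations | $(s+1)^{-2}+k^{-1}$ | $k^{1/2}$ |
| Dunn sum at most $V$ | $(s+1)^{-2}(1+V)^{-1/2}+k^{-1}$ | $k^{1/2}(1+V)^{-1/4}$ |
| Any line search on $[0,1]$ | $(s+1)^{-2}k^{-1/2}+k^{-1}$ | $k^{1/4}$ |

**Remark:**

We can place the line searches of [10] on this scale. Let $r_i$ be the residual of $x_i$. For a fixed $\beta>0$, choose $a_i\in[0,1]$ to minimize the squared residual of the new point minus $\beta a(1-a)r_i^2$. Proposition 5 of [10] gives
$$r_{i+1}^2\le\big[1-\beta\big(\tfrac14-a_i(1-a_i)\big)\big]r_i^2 .$$
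If the Dunn sum is below $k/8$, then $r_k^2\le e^{-\beta k/8}r_0^2$. Otherwise, apply (3) to the part of $K$ within distance $\|x_0-x^*\|$ of $x^*$. In both cases, $r_k=O(\|x_0-x^*\|/\sqrt k)$.

This potential therefore attains the best order for $s=0$. Allowing $s\le k^{1/4}$ full steps improves its guarantee in general norms by a factor of order $(s+1)^2$, and no choice of potentials improves it further.

## 5 Conclusions-Open Questions

We have determined how the worst-case residual of averaging schemes in general norms depends on the number of steps, the Dunn sum and the number of reweightings. Reweighting pays quadratically, and a vanishing fraction of the steps suffices for the optimal order. Optimizing potentials cannot improve this order over weights fixed in advance.

The lower bound uses the maximum norm and a dimension that grows with $k$. It makes no assertion about Euclidean norms, and we have not tried to optimize the constants. Several questions remain.

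- *Does the lower bound persist if negative weights and step sizes outside $[0,1]$ are allowed?*
- *How small can the dimension in Theorem 1 be?*
- *Can a potential choose when to reweight so as to retain the guarantee of Theorem 3 with practical constants?*
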